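# The generalized independent set problem: A short proof of facet conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Independent Set Problem, some edges of a graph may be removed at a cost so that both of their endpoints can be selected. Colombi, Mansini, and Savelsbergh extended several classes of independent set inequalities to this problem and gave conditions for them to induce facets. This note considers any valid independent set inequality with nonnegative weights, extended by charging each of its removable edges the smaller weight of the two endpoints. One change of variables proves validity and leads to a necessary and sufficient facet condition. The conditions for cliques, odd cycles, odd wheels, odd antiholes, and a class of webs follow in a few lines each.

*Keywords:* Combinatorial optimization; Generalized independent set; Facets; Critical edges

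## 1. Introduction

Consider a simple graph $G=(V,E)$ whose edges are partitioned into fixed edges $E_1$ and removable edges $E_2$. Selecting a vertex earns a revenue, and removing an edge of $E_2$ has a cost. The Generalized Independent Set Problem (GISP) asks for the most profitable choice of vertices and removals in which no remaining edge joins two selected vertices.

The problem is due to Hochbaum and Pathria (1997). Colombi, Mansini, and Savelsbergh (2017) began the study of its polyhedron. Their main theoretical result is that natural generalizations of classical independent set inequalities are valid and, under suitable conditions, facet-inducing. Related polyhedra with vertex and edge variables were studied by Padberg (1989) and by Sherali and Smith (2006).

The classical inequalities come from Padberg (1973) for cliques and odd holes, Nemhauser and Trotter (1974) for odd antiholes, and Trotter (1975) for webs. Several ideas used below also have precedents. Chvátal (1975) derived facets from critical edges, and Doignon, Fiorini, and Joret (2009) used weighted critical graphs to relate facets of the independent set and linear ordering polytopes. Borndörfer and Weismantel (2000) obtained valid inequalities by pulling independent set inequalities back along affine maps. A minimum over the two endpoints of a removable edge appears in a reduction rule of Liu, Zhou, Xu, Xiao, and Hao (2025).

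This note replaces a class-by-class analysis with one short argument. Subtracting each edge variable from the variable of its lighter endpoint turns the generalized inequality back into the classical one. This gives validity and the necessity of three conditions. For sufficiency, each unit vector is obtained from solutions that satisfy the inequality at equality. The proof needs no lifting theorem, no known facet, and no case analysis of where the removable edges lie. No result of the papers above is assumed.

The comparison with Colombi et al. has one limitation. Their text was available to me only through Proposition 1 and the notation after it. I have therefore taken their main result in the form announced in their introduction, and have not checked their later statements or proofs against mine. Theorem 1 is an equivalence on arbitrary graphs, so it subsumes any facet condition for an inequality of the form (3). It makes no claim about inequalities of other forms.

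Section 2 fixes the formulation. Section 3 proves the theorem and applies it to the individual classes. Section 4 concludes.

## 2. Problem formulation

Let $x_i=1$ mean that vertex $i$ is selected, and let $y_{ij}=1$ mean that edge $(i,j)\in E_2$ is removed. Given revenues $w$ and costs $c$, GISP maximizes $w^\top x-c^\top y$ over the binary vectors satisfying

$$x_i+x_j\le 1\qquad (i,j)\in E_1, \tag{1}$$

$$x_i+x_j-y_{ij}\le 1\qquad (i,j)\in E_2. \tag{2}$$

Call these vectors *solutions*, and let $P$ be their convex hull. An edge may be removed even when its endpoints are not selected.

## 3. Polyhedral analysis

Write $u_q$ for the unit vector of a vertex or removable edge $q$, and put $u(A)=\sum_{q\in A}u_q$. The dimension statement below and its proof are those of Colombi et al.

**Proposition 1.** *$P$ is full-dimensional, and the bounds $x_i\ge0$, $y_e\ge0$, and $y_e\le1$ induce facets.*

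**Proof.** The origin and all unit vectors are solutions, and they are affinely independent. All but one of them satisfy any given nonnegativity bound at equality. For $y_e\le 1$, use $u_e$ and the solutions $u_e+u_q$ with $q\ne e$. □

Let $\Gamma_1(v)$ be the set of vertices joined to $v$ by a fixed edge. For $S\subseteq V$, let $E_1(S)$ and $E_2(S)$ be the sets of fixed and removable edges with both endpoints in $S$.

### 3.1. The facet theorem

Choose a nonempty set $S\subseteq V$, weights $a_i>0$ for $i\in S$, and a set $F\subseteq E_2(S)$. Let
$$H=(S,\;E_1(S)\cup F),$$
and let $N_H(i)$ be the set of neighbors of $i$ in $H$. When $F=E_2(S)$, this is the subgraph of $G$ induced by $S$.

Let $\beta$ be an upper bound on the weight of the independent sets of $H$, so $\beta>0$. Let $\mathcal T$ be the family of independent sets of $H$ of weight exactly $\beta$. For each edge of $F$, call an endpoint of smaller weight its *tail* and the other its *head*, breaking ties arbitrarily.

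**Theorem 1.** *The inequality*

$$\sum_{i\in S}a_ix_i-\sum_{(i,j)\in F}\min\{a_i,a_j\}\,y_{ij}\le\beta \tag{3}$$

*is valid for $P$. It induces a facet if and only if the following conditions hold.*

- **(a)** *The incidence vectors of the sets in $\mathcal T$ span $\mathbb R^S$.*
- **(b)** *For each $v\in V\setminus S$, some $T\in\mathcal T$ is disjoint from $\Gamma_1(v)$.*
- **(c)** *For each edge of $F$, with tail $i$ and head $j$, some $T\in\mathcal T$ satisfies $T\cap N_H(i)=\{j\}$.*

**Proof.** *Validity.* For $i\in S$, put
$$z_i=x_i-\sum_{e\in F\text{ with tail }i}y_e .$$
The left side of (3) equals $\sum_{i\in S}a_iz_i$. At a solution, each $z_i$ is an integer at most $1$. The set $Z=\{i\in S:z_i=1\}$ consists of the selected vertices of $S$ that are not the tail of a removed edge. It is independent in $H$, because an edge of $H$ between selected vertices must be removed, and its tail then lies outside $Z$. Hence
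$$\sum_{i\in S}a_iz_i\le\sum_{i\in Z}a_i\le\beta .$$

Call a solution *tight* if it satisfies (3) at equality. At a tight solution, $z$ is therefore the incidence vector of $Z$, and $Z\in\mathcal T$. Let $L$ be the linear span of the tight solutions. Since $P$ is full-dimensional and $\beta\ne0$, inequality (3) induces a facet exactly when $L$ is the whole space.

*Necessity.* Suppose that $L$ is the whole space. The linear map $(x,y)\mapsto z$ is onto $\mathbb R^S$, which gives (a). Also, each variable equals $1$ in some tight solution. A tight solution with $x_v=1$ has $Z\cap\Gamma_1(v)=\emptyset$, which gives (b).

For (c), let $e\in F$ have tail $i$ and head $j$, and take a tight solution with $y_e=1$. Then $i\notin Z$, so $i$ has an $H$-neighbor in $Z$, since $Z$ has maximum weight. Because $z_i\ge0$, vertex $i$ is selected and $e$ is the only removed edge with tail $i$. Every edge of $H$ from $i$ to $Z$ must be removed, and its tail cannot lie in $Z$, so it equals $e$. Thus $Z\cap N_H(i)=\{j\}$.

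*Sufficiency.* Assume (a)–(c), and put $R=E_2\setminus F$. For each $T\in\mathcal T$, the point $p_T=u(T)+u(R)$ is a tight solution. Every unit vector lies in $L$:

- Let $e\in R$. By (a), some $T\in\mathcal T$ omits an endpoint of $e$, since otherwise two coordinates would agree in all the incidence vectors. Then $p_T-u_e$ is a tight solution, so $u_e\in L$.
- It follows that $u(T)=p_T-u(R)\in L$ for all $T\in\mathcal T$. By (a), $u_i\in L$ for all $i\in S$.
- Let $v\in V\setminus S$, and take $T$ from (b). All removable edges at $v$ belong to $R$, so $p_T+u_v$ is a tight solution. Hence $u_v\in L$.
- Let $e\in F$ have tail $i$, and take $T$ from (c). Then $i\notin T$, and $e$ is the only edge of $H$ from $i$ to $T$. So $p_T+u_i+u_e$ is a solution, and it is tight because the added terms $a_i$ and $-a_i$ cancel. Hence $u_e\in L$. □

Conditions (a) and (b) have a classical meaning. Apply the theorem to the instance with fixed edges $E_1\cup F$ and no removable edges. It shows that they hold exactly when $\sum_{i\in S}a_ix_i\le\beta$ induces a facet of the independent set polytope of $(V,E_1\cup F)$. Making the edges of $F$ removable thus adds only condition (c).

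### 3.2. Clique inequalities

**Corollary 1.** *For a nonempty clique $S$ of $G$, the inequality*
$$\sum_{i\in S}x_i-\sum_{e\in E_2(S)}y_e\le1$$
*is valid. It induces a facet if and only if no vertex outside $S$ is joined to every vertex of $S$ by a fixed edge. In particular, every maximal clique gives a facet.*

**Proof.** Take unit weights, $F=E_2(S)$, and $\beta=1$. Then $\mathcal T$ consists of the singletons of $S$, so (a) and (c) hold. The stated condition is (b). □

Cliques of size one and two settle the remaining constraints of the formulation. The bound $x_i\le1$ induces a facet exactly when $\Gamma_1(i)=\emptyset$. Constraint (1) or (2) induces a facet exactly when $\Gamma_1(i)\cap\Gamma_1(j)=\emptyset$.

### 3.3. Odd cycle and odd wheel inequalities

Number the vertices of an odd cycle $C$ consecutively modulo $2k+1$, where $k\ge1$. In a set of $k$ pairwise nonconsecutive vertices, one cyclic gap has length $3$ and the others have length $2$. These sets are therefore
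$$T_i=\{i+1,i+3,\dots,i+2k-1\},\qquad i=0,\dots,2k.$$
Their incidence vectors span $\mathbb R^{V(C)}$. Indeed, the differences $u(T_i)-u(T_{i+2})=u_{i+1}-u_i$ span the vectors with coordinate sum zero, and $u(T_0)$ has nonzero sum.

**Corollary 2.** *Let $C$ be a cycle of $G$ of length $2k+1$, possibly with chords, and let $S=V(C)$. Let $F\subseteq E_2(S)$ contain all removable edges of $C$. Then*
$$\sum_{i\in S}x_i-\sum_{e\in F}y_e\le k$$
*is valid. It induces a facet if and only if no chord of $C$ lies in $E_1\cup F$ and, for each $v\notin S$, some $T_i$ is disjoint from $\Gamma_1(v)$.*

**Proof.** Take unit weights and $\beta=k$. Every member of $\mathcal T$ is one of the $T_i$. A chord can be written as $(s,s+d)$ with $d$ even and $2\le d\le 2k-2$, so both its endpoints lie in $T_{s-1}$. If $H$ contains a chord, then $|\mathcal T|\le 2k$ and (a) fails.

Otherwise $H=C$, all the $T_i$ belong to $\mathcal T$, and (a) holds. Choose $i$ as the tail of each edge $(i,i+1)\in F$. Then $T_i$ verifies (c). The remaining condition is (b). □

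The condition on $v$ is automatic if $v$ has at most two fixed neighbors on $C$, because each vertex lies in only $k$ of the $2k+1$ sets $T_i$.

**Corollary 3.** *Suppose that $H$ consists of a chordless cycle $C$ of length $2k+1$ and a hub $h$ adjacent to every vertex of $C$. Then*
$$kx_h+\sum_{i\in V(C)}x_i-\sum_{e\in F}y_e\le k$$
*is valid. It induces a facet if and only if, for each $v\in\Gamma_1(h)\setminus S$, some $T_i$ is disjoint from $\Gamma_1(v)$.*

**Proof.** Give $h$ weight $k$ and the other vertices weight $1$, and take $\beta=k$. Then $\mathcal T$ consists of $\{h\}$ and the $T_i$, so (a) holds. For (c), treat the edges of $C$ as above, and use $\{h\}$ for each spoke, with $h$ as its head. The stated condition is (b). □

### 3.4. Rank, web, and odd antihole inequalities

Let $\alpha(H)$ be the largest size of an independent set of $H$. An edge $e$ of $H$ is *critical* if $\alpha(H-e)>\alpha(H)$. The last part of the next proof is the argument of Chvátal (1975).

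**Corollary 4.** *Take unit weights and $\beta=\alpha(H)$. Then (c) holds if and only if every edge of $F$ is critical. If the critical edges form a connected spanning subgraph of $H$, then (a) holds.*

**Proof.** Let $e=(i,j)$ be an edge of $H$. If $T\in\mathcal T$ satisfies $T\cap N_H(i)=\{j\}$, then $T\cup\{i\}$ is independent in $H-e$, so $e$ is critical. Conversely, an independent set of size $\beta+1$ in $H-e$ contains $i$ and $j$, and deleting $i$ gives such a $T$.

Deleting $j$ instead gives another member of $\mathcal T$, so the span in (a) contains $u_i-u_j$ for every critical edge $(i,j)$. If these edges connect $S$, the span contains all vectors with coordinate sum zero. It also contains a vector with sum $\beta>0$, so it is $\mathbb R^S$. □

For $q\ge2$ and $n\ge2q$, the *web* $W(n,q)$ has the integers modulo $n$ as vertices. Two distinct vertices are adjacent when their circular distance is less than $q$. Call this distance the *length* of the edge. The odd antiholes are the webs $W(2q+1,q)$.

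**Corollary 5.** *Suppose that $H=W(n,q)$, where $n=kq+r$, $k\ge2$, and $1\le r<q$. Then*
$$\sum_{i\in S}x_i-\sum_{e\in F}y_e\le k$$
*is valid. It induces a facet if and only if every edge of $F$ has length at most $r$ and, for each $v\notin S$, some independent set of $H$ of size $k$ is disjoint from $\Gamma_1(v)$.*

**Proof.** A set is independent exactly when all its cyclic gaps are at least $q$, so $\alpha(H)=k$. An edge of length $d$ is critical exactly when $k+1$ vertices can be placed with one gap equal to $d$ and the other $k$ gaps at least $q$. This means $d+kq\le n$, that is, $d\le r$. In particular, the edges of length $1$ are critical, and they connect $S$. Apply Corollary 4 and Theorem 1. □

## 4. Concluding remarks

In the variables $z$, every inequality of the form (3) is an ordinary independent set inequality. Whether it induces a facet of $P$ can then be read from the maximum weight independent sets of $H$, with one test for each outside vertex and each charged edge in addition to the classical spanning condition. The theorem does not give a complete description of $P$. For general weights, it also leaves open the best edge coefficients when condition (c) fails.
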